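# A short proof of the universality of RNNs with log-signature features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao, Lyons, Yang and Ni showed that a recurrent neural network fed with the log-signatures of a path can approximate the solution of a differential equation driven by that path. Their argument rests on the Friz–Victoir error estimate for high-order Euler schemes. We give a direct proof, for every roughness $p\ge1$ and with the same rate, that quotes no such estimate.

The idea is to regard the Euler remainder as a linear functional on test functions. By Taylor's theorem it is controlled by its values on finitely many monomials. Chen's identity then gives one scalar inequality, which is solved by halving the time interval.

## 1 Introduction

A recurrent neural network (RNN) updates a state as its input arrives, and so does the controlled differential equation

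$$dY_t=\sum_{i=1}^d f_i(Y_t)\,dX^i_t,\qquad Y_0=\xi\in\mathbb R^e,\qquad t\in J=[0,T].\tag{1}$$

Liao, Lyons, Yang and Ni [16, Theorem 4.1] turned this analogy into a universality theorem. Let $f$ be smooth and bounded with bounded derivatives, let $X$ range over a compact family of geometric $p$-rough paths, and let $M>\lfloor p\rfloor$. Suppose that the mesh of a partition $\mathcal D$ of $J$ satisfies

$$\Delta\mathcal D\le\min\big(C_1\varepsilon^{p/(M+1-p)},\,C_2\varepsilon\big).\tag{2}$$

The theorem says that some RNN, reading the degree-$M$ log-signatures of $X$ along $\mathcal D$, returns $Y_T$ up to an error $\varepsilon$.

Their proof quotes the global error bound for the step-$M$ Euler scheme from [12], and nearly all the difficulty lies in that bound. Our proof starts from ordinary calculus and is simpler in three ways.

1. **No auxiliary dynamics.** We need no geodesics, Chow's theorem, log-ODE, Lie algebra, shuffle identities or trees. The only identity we use between iterated integrals is Chen's.
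2. **One local estimate.** A single lemma gives the one-step error, the boundedness of solutions and their Lipschitz dependence on the starting point.
3. **One comparison.** We compare the network directly with the true solution. The trajectory of the Euler scheme never appears, so no perturbation lemma for recursions is needed.

The paper establishes the following.

1. Universality with the rate of [16], with step size measured by $p$-variation (Theorem 4.1). This needs no compactness, and it covers vector-valued $Y$, all partition times and also $M=\lfloor p\rfloor$.
2. The statement in terms of the time mesh (Corollary 4.2). The rate (2) presupposes a Hölder parameterization of the paths, which the proof in [16] uses tacitly. Section 5 shows that it fails for general parameterizations.

### 1.1 Related Work

#### 1.1.1 Euler estimates for rough differential equations

Davie [8] proved Euler estimates for $p<3$. Friz and Victoir [11, 12] reached all $p$ by replacing pieces of the driver with sub-Riemannian geodesics. Boutaib, Gyurkó, Lyons and Yang [6], Bailleul [2] and Lejay [15] use instead the ODE generated by the log-signature, relying on the fact that it is a Lie element. The error analysis of neural rough differential equations [20] quotes [6]. Tree expansions give a priori bounds under weaker growth assumptions [5, 1].

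We borrow several devices from this literature. Lemma A.1 is a form of Davie's lemma [8, 11] and of the sewing bound [14, 10]. Lemma A.2 is Lyons' extension estimate [17] with crude constants. Passing to the variational equation, and summing local errors along the exact flow, are both standard [8, 12, 15].

#### 1.1.2 Remainders acting on test functions

Bailleul [2] defines solutions by expanding $g(Y_t)$ for all smooth $g$, and [3] derives such expansions from Davie's through the log-ODE. Closest to our argument are the unbounded rough drivers of Bailleul and Gubinelli [4] and of Deya, Gubinelli, Hofmanová and Tindel [9]; see [21] for higher orders. The splitting (9) below is the one used in that theory. It loses derivatives of the test function, and [4, 9] recover them with smoothing operators.

For an ordinary differential equation, we observe that the loss disappears once the test function is replaced by a Taylor polynomial. This is inequality (8). To our knowledge its use to close the estimate is new, and it is the only idea we claim.

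#### 1.1.3 Neural network approximation

The model, and the plan of letting the recurrent cell imitate one Euler step, come from [16]. The density of shallow networks is due to Cybenko [7] and Funahashi [13]. For completeness we include a classical short proof (see [22]).

## 2 The Log-Signature of a Path

### 2.1 Iterated integrals

A *BV path* is a continuous path $X:J\to\mathbb R^d$ of finite length. For a word $w=i_1\cdots i_k$ in the letters $1,\dots,d$, write $|w|=k$ and

$$X^w_{s,t}=\int_{s<t_1<\dots<t_k<t}dX^{i_1}_{t_1}\cdots dX^{i_k}_{t_k},\qquad X^{\emptyset}_{s,t}=1.$$

Splitting the domain of integration at $u\in[s,t]$ gives Chen's identity

$$X^w_{s,t}=\sum_{vv'=w}X^v_{s,u}X^{v'}_{u,t}.\tag{3}$$

**Definition 2.1.** The *signature* of degree $M$ is $S_M(X)_{s,t}=(X^w_{s,t})_{|w|\le M}$. Its logarithm in the truncated tensor algebra is the *log-signature* $lS_M(X)_{s,t}$.

We use only that $\log$ and $\exp$ are mutually inverse polynomial maps, compatible with truncation.

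### 2.2 Paths with finite $p$-variation

A *control* is a continuous function $\omega(s,t)\ge0$ of $s\le t$ such that $\omega(s,u)+\omega(u,t)\le\omega(s,t)$. In particular $\omega(s,s)=0$.

Fix $p\ge1$ and let $\mathbf X^j=(X^w)_{|w|=j}$. Taking the supremum over partitions of $[s,t]$, put

$$\|\mathbf X^j\|_{[s,t]}=\sup\Big(\sum_i|\mathbf X^j_{t_i,t_{i+1}}|^{p/j}\Big)^{j/p},\qquad \omega_X(s,t)=\sum_{j=1}^{\lfloor p\rfloor}\|\mathbf X^j\|_{[s,t]}^{p/j}.$$

Then $\omega_X$ is a control [19, Section 3.3].

**Definition 2.2.** A *geometric $p$-rough path* is a limit of BV paths in the metric $d_p(X,\tilde X)=\max_{1\le j\le\lfloor p\rfloor}\|\mathbf X^j-\tilde{\mathbf X}^j\|_J$.

By the triangle inequality, $d_p(X_n,X)\to0$ implies $\omega_{X_n}\to\omega_X$ uniformly. As usual [17], the signature of a geometric rough path and the solution of (1) are the limits of those of its BV approximations. We use this only as a definition. Remark C.2 shows that the existence of these limits also follows from our proof.

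## 3 Logsig-RNN Network

A *sigmoid* $\sigma:\mathbb R\to\mathbb R$ is a continuous, bounded, non-decreasing, non-constant function. It acts on vectors coordinatewise. Fix a sigmoid and a number $r$ with $\sigma(r)\neq0$.

**Model 3.1 ([16]).** Let $\mathcal D=(u_k)_{k=0}^N$ be a partition of $J$, and let $l_k=lS_M(X)_{u_k,u_{k+1}}$. The network with weight matrices $(U,W,V)$ computes

$$h_{k+1}=\sigma(Ul_k+Wh_k),\qquad o_k=Vh_k.$$

As in [16], there are no bias terms. The model there leaves the initial state open, and we take $h_0=(0,\dots,0,\sigma(r))$. The choice $h_0=0$ would not do in general: if $\sigma(0)=0$, a constant path would give the output $0$ instead of $\xi$.

## 4 Universality of Logsig-RNN Network

Let $C_b^\infty$ be the class of smooth functions that are bounded together with each of their derivatives. Let the vector fields act on functions by $f_ig=Dg\cdot f_i$. For $w=i_1\cdots i_k$ write $f_wg=f_{i_1}(\cdots(f_{i_k}g))$, with $f_\emptyset g=g$. The *Euler step* is the continuous map

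$$F(y,l)=\sum_{|w|\le M}(\exp l)^w\,(f_w\,\mathrm{id})(y).\tag{4}$$

We show in Appendix B that $F$ is close to the true flow over a short interval, and that the true flow amplifies errors by a bounded factor. Any recurrent cell close enough to $F$ therefore tracks the solution.

**Theorem 4.1 (Universality).** *Let $p\ge1$, let $M\ge\lfloor p\rfloor$ be an integer, let $f\in C_b^\infty$ and let $\Omega>0$. There is $c=c(p,M,f,\Omega)>0$ with the following property. For every $\xi$, every $\varepsilon>0$ and every $N\ge1$, there is a network such that*

$$\max_{0\le k\le N}|Y_{u_k}-o_k|\le\varepsilon$$

*for all geometric $p$-rough paths $X$ and all partitions $(u_k)_{k=0}^N$ satisfying*

$$\omega_X(0,T)<\Omega,\qquad \max_k\omega_X(u_k,u_{k+1})<c\,\varepsilon^{p/(M+1-p)}.\tag{5}$$

**Corollary 4.2 (Time mesh).** *Let $K$ be a set of geometric $p$-rough paths, and let $f\in C_b^\infty$, $M\ge\lfloor p\rfloor$ and $\varepsilon>0$. In each of the following cases, some network satisfies $\sup_{X\in K}|Y_T-o_N|\le\varepsilon$.*

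*(a) We have $\omega_X(s,t)\le H(t-s)$ for all $X\in K$ and $s\le t$, and (2) holds. Here $C_2=1$, and $C_1>0$ depends only on $p,f,H,T$.*

*(b) The set $K$ is $d_p$-compact, and $\Delta\mathcal D$ is below a positive threshold depending only on $p,f,K,\varepsilon$.*

The proofs are in the appendix.

**Remark 4.3 (Relation to the statement in [16]).** There $K$ is described as a compact set of signatures, and a signature does not determine a parameterization. The proof in [16, Appendix B] uses two properties of the paths. The first is a uniform bound on $p$-variation. The second is the Hölder condition in (a), which enters when $p$-variations over the steps are replaced by powers of $\Delta\mathcal D$.

The first property gives the second after reparameterization. Indeed, $\omega_X(s,t)\le\omega_X(0,t)-\omega_X(0,s)$, so it suffices to run each path on a clock proportional to $t+\omega_X(0,t)$. This changes neither its signature over $J$ nor $Y_T$. Thus (a) is the theorem of [16], with its rate and with constants independent of $M$ and $\varepsilon$. Part (b) treats compact families in whatever parameterization they are given.

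## 5 An Example

The following example shows that compactness alone does not give the rate (2).

**Example 5.1.** Take $p=1$, $M=2$, $T=1$ and $\xi=0$. Consider $dY=dX^1+\chi(Y)\,dX^2$, where $\chi\in C_b^\infty$ equals the identity on $[-1,1]$.

The loop $a(\sin2\tau,\,1-\cos\tau)$, $0\le\tau\le2\pi$, has zero increment and zero signed area. Its degree-2 log-signature therefore vanishes. For small $a$ it drives $Y$ from $0$ to

$$2a\int_0^{2\pi}e^{-a(1-\cos\tau)}\cos2\tau\,d\tau=\tfrac\pi2a^3+O(a^4).$$

Let $X_n$ traverse this loop with $a=1/n$ during $[0,2^{-n}]$ and then rest. The set $\{0,X_1,X_2,\dots\}$ is $d_1$-compact. On the uniform partition of mesh $2^{-n}$, the paths $X_n$ and $0$ have the same features. So every network errs by at least $(\pi/4+o(1))n^{-3}$ on one of them. For any fixed $C_1,C_2$, however, (2) holds with $\varepsilon=O(2^{-n})$.

## 6 Conclusion

Universality of the Logsig-RNN, including its rate, follows from Taylor's theorem, Chen's identity and a halving argument. The method uses bounds on $2M+1$ derivatives of $f$, and its constants depend on the dimensions. It therefore does not recover the sharp regularity of [12] or the dimension-free bounds of [6]. Neither is part of the universality theorem, which concerns $f\in C_b^\infty$ in finite dimensions.

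# Appendix

In Appendices A and B, $X$ is a BV path, $\omega=\omega_X$, and $\ell(s,t)$ is the length of $X$ on $[s,t]$. Note that $\ell^p$ is a control. Throughout,

$$\theta=(M+1)/p>1.$$

## A Preliminary Estimates

**Lemma A.1 (Halving).** *Let $q>1$ and $0\le\lambda<2^{q-1}$. Let $\rho(s,t)\ge0$ be defined for $s\le t$ in a subinterval of $J$. Suppose that $\rho$ is bounded by some multiple of $\ell^{pq}$, and that*

$$\rho(s,t)\le\lambda\big(\rho(s,u)+\rho(u,t)\big)+C\omega(s,t)^q\qquad(s\le u\le t).$$

*Then $\rho\le C(1-\lambda2^{1-q})^{-1}\omega^q$.*

*Proof.* Fix $\kappa>0$ and consider the control $\tilde\omega=\omega+\kappa\ell^p$. The least $\mu\ge0$ with $\rho\le\mu\tilde\omega^q$ is finite. Given $s\le t$, continuity provides $u$ with $\tilde\omega(s,u)=\tilde\omega(u,t)$, and this common value is at most $\tilde\omega(s,t)/2$. Hence $\mu\le\lambda2^{1-q}\mu+C$. Solve for $\mu$ and let $\kappa\to0$. ∎

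**Lemma A.2.** *For every non-empty word $w$,*

$$|X^w_{s,t}|\le C(p,|w|)\,\omega(s,t)^{|w|/p}.\tag{6}$$

*Proof.* For $|w|\le p$ this follows from the definition of $\omega$. For $|w|>p$, identity (3) and induction give

$$|X^w_{s,t}|\le|X^w_{s,u}|+|X^w_{u,t}|+C\omega(s,t)^{|w|/p}.$$

Since $|X^w|\le\ell^{|w|}$, Lemma A.1 applies with $\lambda=1$ and $q=|w|/p$. ∎

## B Local Approximation and Stability

**Lemma B.1 (One step).** *Let $f_1,\dots,f_d$ be smooth, possibly unbounded, vector fields on $\mathbb R^n$, and let $Y$ solve $dY=\sum_if_i(Y)\,dX^i$ on $[a,b]$. Suppose that the derivatives of $f$ of orders $0,\dots,2M$ are bounded by $\Lambda$ on the closed unit ball $B$ centred at $Y_a$. There are $\delta\in(0,1]$ and $C$, depending only on $p,M,d,n,\Lambda$, such that $\omega(a,b)\le\delta$ implies*

$$Y([a,b])\subset B\qquad\text{and}\qquad\big|Y_b-F\big(Y_a,lS_M(X)_{a,b}\big)\big|\le C\omega(a,b)^\theta.$$

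*Proof.* Translate so that $Y_a=0$, and let $\omega(a,b)\le\delta\le1$. Until the last step, assume that $Y$ stays in $B$.

For a smooth real function $g$, let $\|g\|$ be its $C^{M+1}$ norm on $B$. For $a\le s\le t\le b$, define

$$A_{s,t}=\sum_{|w|\le M}X^w_{s,t}f_w,\qquad R_{s,t}g=g(Y_t)-(A_{s,t}g)(Y_s),\qquad\rho(s,t)=\max_{|\alpha|\le M+1}|R_{s,t}x^\alpha|,$$

where $x^\alpha$ denotes a monomial on $\mathbb R^n$. The coordinates of the error to be bounded are the numbers $R_{a,b}x_i$, so we aim to prove $\rho\le C\omega^\theta$.

Applying the fundamental theorem of calculus $M+1$ times gives

$$R_{s,t}g=\sum_{w=i_1\cdots i_{M+1}}\int_{s<t_1<\dots<t_{M+1}<t}(f_wg)(Y_{t_1})\,dX^{i_1}_{t_1}\cdots dX^{i_{M+1}}_{t_{M+1}}.$$

Therefore

$$\rho\le C\ell^{M+1}=C\ell^{p\theta}.\tag{7}$$

*Step 1: monomials control every test function.* Put $y=Y_s$. By Taylor's theorem with Lagrange remainder, there is a point $\zeta$ on the segment from $Y_s$ to $Y_t$ such that the polynomial

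$$Q(x)=\sum_{|\alpha|\le M}\frac{\partial^\alpha g(y)}{\alpha!}(x-y)^\alpha+\sum_{|\alpha|=M+1}\frac{\partial^\alpha g(\zeta)}{\alpha!}(x-y)^\alpha$$

satisfies $Q(Y_t)=g(Y_t)$. At $Y_s$, the functions $Q$ and $g$ have the same derivatives up to order $M$. Since $A_{s,t}$ is a differential operator of order at most $M$, it follows that $R_{s,t}g=R_{s,t}Q$. As $|y|\le1$, the coefficients of $Q$ in the basis $(x^\alpha)$ are bounded by $C\|g\|$. Hence

$$|R_{s,t}g|\le C\|g\|\,\rho(s,t).\tag{8}$$

*Step 2: splitting the interval.* For $s\le u\le t$, the definitions give

$$R_{s,t}g=R_{s,u}g+R_{u,t}g+R_{s,u}(A_{u,t}g-g)+\big((A_{s,u}A_{u,t}-A_{s,t})g\big)(Y_s).\tag{9}$$

Take $g=x^\alpha$ with $|\alpha|\le M+1$. By (6), $\|A_{u,t}g-g\|\le C\delta^{1/p}$. So (8) bounds the third term by $C\delta^{1/p}\rho(s,u)$. By Chen's identity,

$$A_{s,u}A_{u,t}-A_{s,t}=\sum_{|v|,|w|\le M<|v|+|w|}X^v_{s,u}X^w_{u,t}\,f_{vw}.$$

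So (6) bounds the fourth term by $C\omega(s,t)^\theta$. Altogether, with $C$ independent of $\delta$,

$$\rho(s,t)\le(1+C\delta^{1/p})\big(\rho(s,u)+\rho(u,t)\big)+C\omega(s,t)^\theta.$$

Take $\delta$ so small that $1+C\delta^{1/p}\le\lambda:=2^{(\theta-1)/2}$. Then (7) and Lemma A.1 give $\rho\le C\omega^\theta$.

*Step 3: the solution stays in $B$.* Suppose that $|Y|$ reaches $1$, first at time $\tau\le b$. The argument above applies on $[a,\tau]$. Together with (6), it gives

$$1=|Y_\tau|\le|(A_{a,\tau}\mathrm{id})(0)|+C\delta^\theta\le C\delta^{1/p}.$$

This is impossible once $\delta$ is small enough. ∎

For $f\in C_b^\infty$, let $\phi_{s,t}(y)$ be the value at time $t$ of the solution started from $y$ at time $s$.

**Lemma B.2 (Stability).** *Let $f\in C_b^\infty$ and $\omega(0,T)\le\Omega$. There is $L=L(p,M,f,\Omega)$ such that every $\phi_{s,t}$ is $L$-Lipschitz and satisfies $|\phi_{s,t}(y)-y|\le L$.*

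*Proof.* Let $|z|=1$. By the classical variational equation, $t\mapsto(\phi_{s,t}(y),D\phi_{s,t}(y)z)$ solves the equation driven by $X$ along the vector fields $(y,z)\mapsto(f_i(y),Df_i(y)z)$. On the unit ball around the starting point, the derivatives of these fields have bounds independent of that point.

By Lemma B.1, there is therefore $\delta'>0$ such that the pair stays in this ball while $\omega(s,t)\le\delta'$. For such $s,t$, the map $\phi_{s,t}$ moves points by at most $1$ and is $2$-Lipschitz.

Now cut an arbitrary interval each time the control of the current piece reaches $\delta'$. By superadditivity there are at most $m=\lfloor\Omega/\delta'\rfloor+1$ pieces. Composing their flows, we may take $L=2^m$. ∎

## C Proof of Universality of the Logsig-RNN Model

### C.1 An auxiliary lemma

**Lemma C.1 ([7, 13]).** *On a compact subset of $\mathbb R^n$, every continuous $\mathbb R^e$-valued function is a uniform limit of maps $x\mapsto P\sigma(P'x+\beta)$, where $P,P'$ are matrices and $\beta$ is a vector.*

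*Proof.* It suffices to treat $e=1$. These maps form a vector space containing the constants, so we may normalize $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$. By the Stone–Weierstrass theorem, the functions $\exp(v\cdot x)$ span a dense subspace. It remains to approximate $\exp$ on a compact interval.

Given $\eta>0$, divide the interval at points $t_0<\dots<t_m$ such that $d_j=\exp t_j-\exp t_{j-1}\le\eta$. Consider

$$\exp t_0+\sum_{j=1}^m d_j\,\sigma\Big(\lambda\Big(t-\frac{t_{j-1}+t_j}2\Big)\Big).$$

On $[t_{i-1},t_i]$, the $i$-th summand lies in $[0,\eta]$, and the rest of the expression tends uniformly to $\exp t_{i-1}$ as $\lambda\to\infty$. For large $\lambda$ the error is at most $2\eta$. ∎

### C.2 Proof of Theorem 4.1

Take $C$ and $\delta$ from Lemma B.1. They serve for every starting point because $f\in C_b^\infty$. Take $L$ from Lemma B.2. Choose $c>0$ with

$$c\,L^{1/(\theta-1)}\le\delta,\qquad LC\Omega\,c^{\theta-1}\le\tfrac12,$$

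and note that $1/(\theta-1)=p/(M+1-p)$.

*The network.* By (6), the features $l_k$ of all BV paths with $\omega_X(0,T)<\Omega$ lie in one compact set $\mathcal K$. Lemma C.1 provides a map

$$G(y,l)=\xi+V_0\,\sigma\big(U_0l+W_0(y-\xi)+\beta\big)$$

with $|G-F|\le\varepsilon/(2LN)$ on $\{|y-\xi|\le2L\}\times\mathcal K$. Set

$$U=\begin{pmatrix}U_0\\0\end{pmatrix},\qquad W=\begin{pmatrix}W_0V_0&\beta/\sigma(r)\\0&r/\sigma(r)\end{pmatrix},\qquad V=\begin{pmatrix}V_0&\xi/\sigma(r)\end{pmatrix}.$$

The last neuron keeps the value $\sigma(r)$. Hence $o_0=\xi$ and $o_{k+1}=G(o_k,l_k)$.

*BV paths.* If $\varepsilon\ge L$, take instead $V_0=0$. The output is then constantly $\xi$, which suffices by Lemma B.2.

Now let $\varepsilon<L$, and let $X$ be a BV path satisfying (5). Then $\omega_k:=\omega_X(u_k,u_{k+1})\le\delta$. We prove $|o_n-Y_{u_n}|\le\varepsilon$ by induction on $n$, the case $n=0$ being trivial.

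For $k<n$, the induction hypothesis gives $|o_k-\xi|\le\varepsilon+L\le2L$. So Lemma B.1 and the choice of $G$ give

$$|o_{k+1}-\phi_{u_k,u_{k+1}}(o_k)|\le C\omega_k^\theta+\frac{\varepsilon}{2LN}.$$

By the flow property, the error telescopes:

$$o_n-Y_{u_n}=\sum_{k<n}\Big[\phi_{u_{k+1},u_n}(o_{k+1})-\phi_{u_{k+1},u_n}\big(\phi_{u_k,u_{k+1}}(o_k)\big)\Big].$$

Using Lemma B.2, the bound $\sum_k\omega_k\le\Omega$ and (5), we conclude that

$$|o_n-Y_{u_n}|\le LC\sum_k\omega_k^\theta+\frac\varepsilon2\le LC\Omega\,c^{\theta-1}\varepsilon+\frac\varepsilon2\le\varepsilon.$$

*Rough paths.* Let $X$ satisfy (5), and let $X_m\to X$ be BV approximations. The inequalities in (5) are strict, so they hold for $X_m$ when $m$ is large. The network does not depend on $m$ and is continuous in its inputs. The bound therefore passes to the limit. ∎

**Remark C.2 (The limits in Section 2.2 exist).** Let $(X_m)$ be BV paths converging in $d_p$, and fix $t$ and $\varepsilon$. Apply the BV case with $M=\lfloor p\rfloor$ and a sufficiently fine partition containing $t$. The features of $X_m$ converge, and so do the outputs of the network. Hence $\limsup_{m,m'}|Y_t(X_m)-Y_t(X_{m'})|\le2\varepsilon$, and the solutions converge.

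A truncated signature of any degree solves a linear equation of the form (1), and it stays in a bounded set by (6). After cutting off the coefficients outside that set, the same argument shows that the signatures converge. Interlacing two approximating sequences shows that neither limit depends on the sequence.

**Remark C.3 (Young paths).** For $p<2$, the theorem covers every continuous path of finite $p$-variation. Its piecewise linear interpolants along refinements of $\mathcal D$ inherit (5), and their signatures and solutions converge to those defined by Young integration [18, Chapter 1].

### C.3 Proof of Corollary 4.2

A network of degree $M$ can reproduce one of lower degree by giving zero weight to the higher levels of $l_k$.

(a) Put $\Omega=HT+1$, $a_M=p/(M+1-p)$ and $M_0=\lceil3p\rceil$. Choose $c_0\in(0,1]$ such that $Hc_0<c(p,M,f,\Omega)$ for all $\lfloor p\rfloor\le M\le M_0$, and set $C_1=c_0^2$. For $M\le M_0$, condition (2) implies (5).

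For $M>M_0$ we have $a_M\le a_{M_0}\le\frac12$, and (2) implies $\Delta\mathcal D\le c_0\varepsilon^{a_{M_0}}$. This is immediate if $\varepsilon\ge1$. If $\varepsilon\le1$, it follows from $\Delta\mathcal D\le\min(c_0^2,\varepsilon)\le c_0\sqrt\varepsilon$. So Theorem 4.1 applies with degree $M_0$.

(b) The map $(X,s,t)\mapsto\omega_X(s,t)$ is continuous on the compact set $K\times\{0\le s\le t\le T\}$ and vanishes when $s=t$. It is therefore bounded, and uniformly small when $t-s$ is small. Apply Theorem 4.1 with degree $\lfloor p\rfloor$. ∎
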